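# The error exponents of discriminating quantum states dominated by positive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi extended the Rényi $(\alpha,z)$-divergences and the strong converse problem of state discrimination to positive operators that need not have finite trace. The errors in that extension are not probabilities, and only the divergences with $z=\alpha$ enter the exponent. We ask what happens if an operator $\rho$ with $1\le\operatorname{Tr}\rho\le+\infty$ is read instead as the hypothesis that the state $\omega$ of $n$ systems satisfies $\omega\le\rho^{\otimes n}$. For a density operator this is the usual i.i.d. hypothesis. For a multiple of a density operator it describes an i.i.d. source subject to post-selection on a purifying system.

We consider two such hypotheses, given by bounded operators with non-orthogonal supports on a separable Hilbert space. We obtain single-letter formulas for the trade-off between the exponents of the two worst-case errors, for the exponent of the largest fidelity between the hypotheses, and for the strong converse exponent of the best-case success probability. In these formulas $\alpha$ and $z$ are optimized independently. It follows that, for any two non-orthogonal density operators, $D_{\alpha,z}$ is a generalized cutoff rate of a discrimination problem whenever $0<\alpha<1\le z$ or $1<\alpha\le z$, and of the fidelity whenever $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$. For invertible non-commuting density matrices, each of these pairs $(\alpha,z)$ is the unique optimizer at suitable rates.

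## I. Introduction

Suppose that $n$ quantum systems are prepared either in the state $\rho^{\otimes n}$ (null hypothesis) or in the state $\sigma^{\otimes n}$ (alternative hypothesis). A test $0\le T\le I$ for accepting the null hypothesis has type I error $\operatorname{Tr}\rho^{\otimes n}(I-T)$ and type II error $\operatorname{Tr}\sigma^{\otimes n}T$. The Chernoff and Hoeffding bounds describe how fast both errors can vanish, in terms of the Petz-type Rényi divergences with $\alpha<1$ [3–6]. If the type II error is forced to vanish too fast, then the type I success probability vanishes as well. The exponent of this decay, the strong converse exponent, is given by the sandwiched Rényi divergences with $\alpha>1$ [1,2]. These two families are the lines $z=1$ and $z=\alpha$ among the Rényi $(\alpha,z)$-divergences $D_{\alpha,z}$ [7].

In [1], Mosonyi defined $D_{\alpha,z}$, $\alpha>1$, for arbitrary bounded positive semi-definite (PSD) operators. He also studied the discrimination of such operators, with the same trace expressions for the success probability and the error. These expressions may then exceed $1$ or be infinite, and the divergences with $z\ne\alpha$ play no role in the exponent.

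An operator $\rho$ with $1\le\operatorname{Tr}\rho\le+\infty$ also defines a statistical hypothesis in the ordinary sense:

$$\text{the state }\omega\text{ of the }n\text{ systems satisfies }\omega\le\rho^{\otimes n}.$$

If $\operatorname{Tr}\rho=1$, this says that $\omega=\rho^{\otimes n}$. If $\rho$ is a projection, it restricts the support of $\omega$. If $\rho=e^{-h}I$, it says that the min-entropy of $\omega$ is at least $nh$. If $\rho$ is $e^s$ times a density operator, it describes exactly the states that can be produced from $n$ copies of that density operator by measuring a purifying system and post-selecting an outcome of probability at least $e^{-ns}$.

We determine the error exponents for two hypotheses of this kind. Let $\rho,\sigma$ be bounded, with traces in $[1,+\infty]$ and $\rho\sigma\ne0$. The least possible sum of the two worst-case errors decays with exponent

$$\sup_{0<\alpha<1,\ z\ge1}\ \frac{1-\alpha}{z}\,D_{\alpha,z}(\rho\|\sigma).\tag{1}$$

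The largest squared fidelity between the two hypotheses decays with exponent

$$\sup_{0<\alpha<1,\ z\ge\max\{\alpha,1-\alpha\}}\ \frac{1-\alpha}{z}\,D_{\alpha,z}(\rho\|\sigma).\tag{2}$$

If the worst-case type II error is at most $e^{-nr}$, $r\ge0$, then the largest probability with which any state of the null hypothesis can be accepted decays with exponent

$$\min\Big\{r,\ \sup_{1<\alpha\le z}\ \frac{\alpha-1}{z}\big[r-D_{\alpha,z}(\rho\|\sigma)\big]\Big\}.\tag{3}$$

As written here, each formula assumes that $D_{\alpha,z}$ is finite somewhere in the range of its supremum, and (3) also assumes $\rho\le I$. The formulas in Section IV contain some additional terms and need neither assumption. We also find the whole trade-off between the two worst-case error exponents. For density operators, (1) and (3) reduce to the known results.

The operational interpretations of $D_{\alpha,z}$ that we know from the literature mostly concern single curves in the $(\alpha,z)$-plane. Besides $z=1$ and $z=\alpha$, these include $z=1-\alpha$ in a composite testing problem [10], $z=\alpha-1$ in state preparation [11], and $z=\alpha/2$ in state merging [12]. The closest result is due to Verhagen, Tomamichel and Haapasalo [9]. They obtain a two-parameter family with $\alpha<1$ from large-sample majorization, for flat states and certain extensions of them. Our interpretation holds for arbitrary non-orthogonal states in any dimension. It also covers the region $z>\alpha>1$, where data processing fails [8].

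Classically, hypotheses of the above kind belong to the theory of robust testing [14]. Exponents of composite quantum problems can differ from the worst pairwise exponents [15], and the general results for convex sets of correlated states are regularized formulas [16]. Post-selection has also been studied in [17], but there it is performed by the tester, who may declare the test inconclusive.

Our proofs combine several known techniques. A Hölder factorization similar to ours gives the converse bounds in [12,13], and the achievability proofs there use two pinchings. Grouping a spectrum into geometric intervals is used, e.g., in [18]. The proof of Theorem IV.1(ii) is a variant of the smoothing argument of Datta and Renner [19]. The passage from exponents to cutoff rates follows [1,2,20].

The paper is organized as follows. Section II collects the standard results that we use. In Section III we prove an asymptotic variational formula for weighted Schatten norms, Theorem III.3, on which all the exponents rest. Sections IV.A–D treat the exponents, and Section IV.E the cutoff rates.

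## II. Preliminaries

Throughout, $\mathcal H$ is a separable Hilbert space, $\rho,\sigma$ are non-zero bounded PSD operators on it, and $\rho_n:=\rho^{\otimes n}$, $\sigma_n:=\sigma^{\otimes n}$. Powers are taken on the support, so $\rho^0$ is the support projection. A *test* is an operator $0\le T\le I$, and we write

$$\rho(T):=\operatorname{Tr}\rho^{1/2}T\rho^{1/2}=\operatorname{Tr}T^{1/2}\rho T^{1/2}\in[0,+\infty].$$

The Schatten norms $\|\cdot\|_\ell$, $\ell\in[1,+\infty]$, may take the value $+\infty$, and an index $2/0$ means $+\infty$. These norms decrease in $\ell$, satisfy Hölder's inequality, are multiplicative on tensor products, and are lower semi-continuous in the weak operator topology. With $1/\ell+1/\ell'=1$,

$$\|X\|_\ell=\sup\{|\operatorname{Tr}ZX|:\ Z\text{ of finite rank},\ \|Z\|_{\ell'}=1\},\tag{4}$$

and for $\ell=+\infty$ it suffices to take $Z$ of rank one. See [21].

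**Lemma II.1** (Douglas [22]). For bounded operators, $XX^*\le YY^*$ if and only if $X=YC$ for a contraction $C$.

Hence $0\le\omega\le\rho$ if and only if $\omega=\rho^{1/2}S\rho^{1/2}$ for a test $S$. In that case, operator monotonicity of the powers gives contractions $C_p$ with

$$\omega^{p/2}=\rho^{p/2}C_p,\qquad p\in[0,1].\tag{5}$$

**Lemma II.2.** If $B$ is a finite-rank contraction and $u\in[0,1]$, then $\|B\sigma^{u/2}\|_{2/u}^2\le(\operatorname{Tr}B\sigma B^*)^u$, where the right-hand side is $1$ for $u=0$.

*Proof.* The case $u=0$ is clear. For $u>0$, take the $1/u$-norm in Hansen's inequality $B\sigma^uB^*\le(B\sigma B^*)^u$ [23]. ∎

**Lemma II.3** ([3]; see [6] for infinite dimension). Let $A,B$ be PSD trace-class operators, and let $T=\{A>B\}$ be the spectral projection of $A-B$ for $(0,+\infty)$. Then

$$\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\le\operatorname{Tr}A^\theta B^{1-\theta},\qquad\theta\in[0,1].$$

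From convex analysis [24] we use the existence of supergradients of finite concave functions, the bipolar theorem, and the existence of Lagrange multipliers under Slater's condition. We also use the following minimax theorem [25]. If a real function on a product of two convex sets is affine in each variable, the first set is compact, and the function is continuous in the first variable, then the minimum over the first set commutes with the supremum over the second.

## III. The Rényi $(\alpha,z)$-divergences of bounded operators

### A. Definition and basic properties

For $\alpha\in(0,1)\cup(1,+\infty)$ and $z\ge1/2$, let

$$Q_{\alpha,z}(\rho\|\sigma):=\big\|\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{2z}}\big\|_{2z}^{2z},\qquad D_{\alpha,z}(\rho\|\sigma):=\frac{1}{\alpha-1}\log Q_{\alpha,z}(\rho\|\sigma).$$

Here and below, a product $\sigma^{-q/2}\rho^{p/2}$ with $q>0$ is a bounded operator if $\operatorname{ran}\rho^{p/2}\subseteq\operatorname{ran}\sigma^{q/2}$, by the closed graph theorem. If the inclusion fails, all its norms are defined to be $+\infty$. For $\alpha>1$ this agrees with [1, Section III.A]. As there, we do not normalize by $\operatorname{Tr}\rho$.

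It is convenient to use the two powers as coordinates. Let $\square:=[0,1]^2$ and $\triangle:=\{(p,q)\in\square:p+q\le1\}$.

**Definition III.1.** For $(p,q)\in\square$, let

$$\psi(p,q):=\log\big\|\sigma^{q/2}\rho^{p/2}\big\|^2_{2/(p+q)},\qquad \psi^*(p,q):=\log\big\|\sigma^{-q/2}\rho^{p/2}\big\|^2_{2/(p-q)_+},$$

where in $\psi^*(p,0)$ the factor $\sigma^{-q/2}$ is omitted.

Then

$$\psi\Big(\frac\alpha z,\frac{1-\alpha}z\Big)=-\frac{1-\alpha}{z}D_{\alpha,z},\qquad 0<\alpha<1,\quad z\ge\max\{\alpha,1-\alpha\},\tag{6}$$

$$\psi^*\Big(\frac\alpha z,\frac{\alpha-1}z\Big)=\frac{\alpha-1}{z}D_{\alpha,z},\qquad 1<\alpha\le z.\tag{7}$$

Formula (6) covers the points of $\square$ with $p,q>0$, and those in $\triangle$ correspond to $z\ge1$. Formula (7) covers the points with $0<q<p$. For $p\le q$ and $q>0$, $\psi^*(p,q)$ is the max-relative entropy $D_{\max}(\rho^p\|\sigma^q)$.

Note that $\psi(0,0)\le0=\psi^*(0,0)$. Replacing $(\rho,\sigma)$ by $(e^s\rho,e^t\sigma)$ adds $ps+qt$ to $\psi$ and $ps-qt$ to $\psi^*$.

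Both functions are special cases of one construction. For a bounded operator $M$, $k\in\{1,2\}$ and $(u,v)\in\square$, let

$$\frac1\ell:=\Big(\frac1k-\frac{u+v}2\Big)_+,\qquad X_\varepsilon:=(\sigma+\varepsilon I)^{-u/2}M(\rho+\varepsilon I)^{-v/2},$$

$$\varphi_{M,k}(u,v):=\sup_{\varepsilon>0}\log\|X_\varepsilon\|_\ell^2.$$

**Lemma III.2.** For $(p,q)\in\square$,

$$\psi(p,q)=\varphi_{\sigma^{1/2}\rho^{1/2},\,1}(1-q,1-p),\qquad\psi^*(p,q)=\varphi_{\rho^{1/2},\,2}(q,1-p).$$

*Proof.* In both identities the Schatten indices on the two sides agree. Suppose that contractions $C_\varepsilon,C_\varepsilon'$ converge strongly to $C,C'$ as $\varepsilon\searrow0$, and that $CYC'=Y$. Then lower semi-continuity gives

$$\sup_{\varepsilon>0}\|C_\varepsilon YC'_\varepsilon\|_\ell=\|Y\|_\ell.\tag{8}$$

Let $R_\varepsilon:=\rho(\rho+\varepsilon I)^{-1}$ and $K_\varepsilon:=\sigma(\sigma+\varepsilon I)^{-1}$. Their non-negative powers are contractions converging strongly to $\rho^0$ and $\sigma^0$, respectively. In the first identity,

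$$X_\varepsilon=K_\varepsilon^{(1-q)/2}\,\sigma^{q/2}\rho^{p/2}\,R_\varepsilon^{(1-p)/2},$$

so (8) applies.

In the second identity, $X_\varepsilon=(\sigma+\varepsilon I)^{-q/2}\rho^{p/2}R_\varepsilon^{(1-p)/2}$, and (8) settles the case $q=0$. Let $q>0$. If the range inclusion holds, then $X_\varepsilon=K_\varepsilon^{q/2}YR_\varepsilon^{(1-p)/2}$ with $Y=\sigma^{-q/2}\rho^{p/2}$, and (8) applies again.

It remains to show that $\sup_\varepsilon\|X_\varepsilon\|_\ell<+\infty$ implies the inclusion. In this case the $X_\varepsilon$ are bounded in operator norm, so they converge weakly to some $Y'$ along a sequence $\varepsilon\searrow0$. Taking the limit in $(\sigma+\varepsilon I)^{q/2}X_\varepsilon=\rho^{p/2}R_\varepsilon^{(1-p)/2}$ gives $\sigma^{q/2}Y'=\rho^{p/2}$. ∎

### B. An asymptotic variational formula

For $x,y\in\mathbb R$, let

$$G_n(x,y):=\sup\Big\{\big\|T^{1/2}M^{\otimes n}S^{1/2}\big\|_k^2:\ S,T\text{ tests},\ \sigma_n(T)\le e^{nx},\ \rho_n(S)\le e^{ny}\Big\}.$$

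**Theorem III.3.** Let $M\ne0$ and $k\in\{1,2\}$, and assume that $\varphi:=\varphi_{M,k}$ is finite at some point. Then $\varphi:\square\to(-\infty,+\infty]$ is convex and lower semi-continuous, and for all $x,y\in\mathbb R$,

$$\lim_{n\to\infty}\frac1n\log G_n(x,y)=\sup_n\frac1n\log G_n(x,y)=\min_{(u,v)\in\square}\{\varphi(u,v)+ux+vy\}.$$

*Proof.* For given $\varepsilon>0$, write $\hat\rho_n:=(\rho+\varepsilon I)^{\otimes n}$ and $\hat\sigma_n:=(\sigma+\varepsilon I)^{\otimes n}$.

*Step 1: the upper bound.* Let $S,T$ be admissible for $G_n(x,y)$, let $P$ be a finite-rank projection, and put $A:=PS^{1/2}$, $B:=PT^{1/2}$. For $(u,v)\in\square$,

$$BM^{\otimes n}A^*=(B\hat\sigma_n^{u/2})\,X_\varepsilon^{\otimes n}\,(\hat\rho_n^{v/2}A^*).$$

Since $u/2+1/\ell+v/2\ge1/k$, Hölder's inequality and Lemma II.2 give

$$\|BM^{\otimes n}A^*\|_k^2\le(\operatorname{Tr}B\hat\sigma_nB^*)^u\,\|X_\varepsilon\|_\ell^{2n}\,(\operatorname{Tr}A\hat\rho_nA^*)^v.$$

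As $A$ and $B$ have finite rank, the two traces converge as $\varepsilon\searrow0$, to limits at most $e^{nx}$ and $e^{ny}$, respectively. Letting then $P\nearrow I$ and using lower semi-continuity, we get

$$\frac1n\log G_n(x,y)\le\varphi(u,v)+ux+vy.\tag{9}$$

*Step 2: the limit.* Small multiples of rank-one projections show that $G_n>0$. Tensor products of admissible tests give $G_{n+m}\ge G_nG_m$. By Fekete's lemma,

$$L(x,y):=\lim_n\frac1n\log G_n(x,y)=\sup_n\frac1n\log G_n(x,y)$$

exists, and it is finite by (9). Tensor products also give

$$G_{2n}\Big(\frac{x+x'}2,\frac{y+y'}2\Big)\ge G_n(x,y)\,G_n(x',y'),$$

so $L$ is midpoint concave. Multiplying $T$ by $e^{-nh}$ and $S$ by $e^{-nh'}$ shows that

$$L(x,y)\le L(x+h,y+h')\le L(x,y)+h+h',\qquad h,h'\ge0.$$

Thus $L$ is continuous and concave, and all its supergradients lie in $\square$. Define the convex and lower semi-continuous function

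$$\Lambda(u,v):=\sup_{x,y\in\mathbb R}\{L(x,y)-ux-vy\}.$$

Choosing a supergradient at $(x,y)$ shows that $L(x,y)=\min_\square\{\Lambda(u,v)+ux+vy\}$. By (9), $\Lambda\le\varphi$ on $\square$. It remains to prove $\varphi\le\Lambda$.

*Step 3: construction of tests.* Fix $(u,v)\in\square$ and $\varepsilon>0$, and let $Z$ be a finite-rank operator with $\|Z\|_{\ell'}=1$. If $\ell=+\infty$, let $Z$ have rank one. Grouping equal singular values, write

$$Z^{\otimes n}=\sum_i\lambda_iV_i,$$

where $\lambda_i>0$ and $V_i$ is a partial isometry of rank $d_i$. There are at most $(n+1)^{\operatorname{rank}Z}$ terms, and $\lambda_id_i^{1/\ell'}\le1$.

The spectrum of $\hat\sigma_n$ lies in $[\varepsilon^n,(\|\sigma\|_\infty+\varepsilon)^n]$. Hence only $O(n)$ of the projections $F_j:=\mathbf 1_{[2^j,2^{j+1})}(\hat\sigma_n)$, $j\in\mathbb Z$, are non-zero. The same holds for $E_m:=\mathbf 1_{[2^m,2^{m+1})}(\hat\rho_n)$. The expansion

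$$(\operatorname{Tr}ZX_\varepsilon)^n=\sum_{i,j,m}\lambda_i\operatorname{Tr}V_iF_jX_\varepsilon^{\otimes n}E_m$$

therefore has at most $N_n$ non-zero terms, where $N_n$ grows polynomially in $n$. Choose a term of largest modulus. Denote its data by $\lambda,V,d,F,E$, and put $\eta:=2^j$, $\xi:=2^m$. The operators

$$B:=\eta^{u/2}\,VF\hat\sigma_n^{-u/2},\qquad A:=\xi^{v/2}\,VV^*E\hat\rho_n^{-v/2}$$

are contractions of rank at most $d$. Since $\sigma_n\le\hat\sigma_n$,

$$\sigma_n(B^*B)\le\eta^u\operatorname{Tr}VF\hat\sigma_n^{1-u}V^*\le2\eta d,$$

and in the same way $\rho_n(A^*A)\le2\xi d$.

Take $T=B^*B$, $S=A^*A$, $e^{nx}=2\eta d$ and $e^{ny}=2\xi d$. The polar decompositions of $A$ and $B$ give

$$\|BM^{\otimes n}A^*\|_k^2\le G_n(x,y)\le e^{nL(x,y)}\le e^{n\Lambda(u,v)}(2\eta d)^u(2\xi d)^v.$$

On the other hand, $VV^*V=V$ and the rank bound give

$$\eta^{u/2}\xi^{v/2}\,|\operatorname{Tr}VFX_\varepsilon^{\otimes n}E|=|\operatorname{Tr}BM^{\otimes n}A^*|\le d^{1-1/k}\,\|BM^{\otimes n}A^*\|_k.$$

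When these are combined, the factors $\eta$ and $\xi$ cancel, and

$$|\operatorname{Tr}ZX_\varepsilon|^n\le2N_n\,e^{n\Lambda(u,v)/2}\;\lambda\,d^{\,1-1/k+(u+v)/2}.$$

If $\ell<+\infty$, the power of $d$ equals $1/\ell'$. If $\ell=+\infty$, then $d=1$. In both cases $\lambda d^{\,1-1/k+(u+v)/2}\le1$. Taking $n$th roots and letting $n\to\infty$ gives $|\operatorname{Tr}ZX_\varepsilon|^2\le e^{\Lambda(u,v)}$. By (4), taking the supremum over $Z$ and $\varepsilon$ yields $\varphi(u,v)\le\Lambda(u,v)$. ∎

Together with Lemma III.2 and finiteness at $(p,q)=(0,0)$, this gives:

**Corollary III.4.** The function $\psi^*$ is convex and lower semi-continuous on $\square$, with values in $(-\infty,+\infty]$. If $\rho\sigma\ne0$, the same holds for $\psi$.

### C. The Chernoff divergence and the Hoeffding anti-divergence

**Definition III.5.** For $r\in\mathbb R$, let

$$\mathsf H^*_r(\rho\|\sigma):=\max_{(p,q)\in\square}\{qr-\psi^*(p,q)\}.$$

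If $\rho\sigma\neq0$, let

$$\mathsf C(\rho,\sigma):=-\min_\triangle\psi,\qquad\mathsf F(\rho,\sigma):=-\min_\square\psi.$$

**Lemma III.6.** Let $\rho\sigma\ne0$. Then $\mathsf C$ equals (1) and $\mathsf F$ equals (2). If $\rho\le I$, then $\mathsf H_r^*$ equals the supremum in (3). Each assertion holds provided that $D_{\alpha,z}$ is finite for some pair in the range of the respective supremum.

*Proof.* If $\rho\le I$ and $p<q$, then $\rho^q\le\rho^p$, so $\psi^*(q,q)\le\psi^*(p,q)$. Thus $\mathsf H^*_r$ is a maximum over $q\le p$.

In all three cases, an optimizer can now be joined to a point of finiteness by a segment that lies, except possibly for the optimizer itself, in the region described by (6) or (7). By convexity, the values along this segment approach the optimum. ∎

**Remark III.7.** Let $\rho,\sigma$ be density operators. Then $\|\rho^{h/2}\|_{2/h}=\|\sigma^{h/2}\|_{2/h}=1$. By Hölder's inequality, $\psi$ is non-increasing in both variables, and $\psi^*$ is non-increasing in $p$. Hence $\mathsf C$ is the usual Chernoff divergence $-\min_{0\le\alpha\le1}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$, and $\mathsf H_r^*$ coincides with

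$$\hat H_r^*(\rho\|\sigma):=\max_{0\le q\le1}\{qr-\psi^*(1,q)\}.$$

For general $\rho,\sigma$, this last expression is the Hoeffding anti-divergence of [1].

## IV. The error exponents

### A. Dominated hypotheses

Let

$$\mathcal D(\rho):=\{\omega:0\le\omega\le\rho,\ \operatorname{Tr}\omega\le1\}=\{\rho^{1/2}S\rho^{1/2}:S\text{ a test},\ \rho(S)\le1\},\tag{10}$$

and for a test $T$ let

$$h(T|\rho):=\sup_{\omega\in\mathcal D(\rho)}\operatorname{Tr}\omega T.$$

Allowing $\operatorname{Tr}\omega<1$ is only a convenience. If $\operatorname{Tr}\rho\ge1$, then every $\omega\in\mathcal D(\rho)$ lies below a state in $\mathcal D(\rho)$. To see this, put $\Delta:=\rho-\omega$, choose a projection $P$ with $1-\operatorname{Tr}\omega\le\Delta(P)<+\infty$, and add a suitable multiple of $\Delta^{1/2}P\Delta^{1/2}$ to $\omega$.

Thus, when both traces are at least $1$, $h(I-T|\rho_n)$ and $h(T|\sigma_n)$ are the worst-case type I and type II errors of the problem in the Introduction. The quantity $h(T|\rho_n)$ is the best-case type I success probability.

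Clearly $h(T|\rho)\le\rho(T)$, with equality if $\operatorname{Tr}\rho\le1$. Also,

$$h(T|\lambda\rho)\le\lambda\,h(T|\rho),\qquad\lambda\ge1.\tag{11}$$

### B. The strong converse exponent

Suppose that the party who chooses the state wants the test to accept, whichever hypothesis is true. The optimal success probability at type II rate $r$ is then

$$\gamma_n(r):=\sup\{h(T|\rho_n):\ h(T|\sigma_n)\le e^{-nr}\}.$$

We also consider the variant with the type II error of [1],

$$g_n(r):=\sup\{h(T|\rho_n):\ \sigma_n(T)\le e^{-nr}\}.$$

The two coincide when $\sigma$ is a density operator.

**Theorem IV.1.** (i) For every $r\in\mathbb R$, $\lim_n-\frac1n\log g_n(r)=\mathsf H^*_r(\rho\|\sigma)$.

(ii) If $\operatorname{Tr}\rho\ge1$ and $r\ge0$, then

$$\mathrm{sc}_r(\rho\|\sigma):=\lim_{n\to\infty}-\frac1n\log\gamma_n(r)=\min\{r,\mathsf H_r^*(\rho\|\sigma)\}.$$

*Proof.* (i) For $\omega=\rho_n^{1/2}S\rho_n^{1/2}$ we have $\operatorname{Tr}\omega T=\|T^{1/2}\rho_n^{1/2}S^{1/2}\|_2^2$. By (10), $g_n(r)=G_n(-r,0)$ with $M=\rho^{1/2}$ and $k=2$. Now apply Theorem III.3 and Lemma III.2.

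(ii) Put $g:=g_n(r)\in(0,1]$ and $\beta:=e^{-nr}$. By (i), it suffices to show that

$$\max\{g,\beta\}\le\gamma_n(r)\le9\max\{g,\beta\}.$$

The lower bound follows from $h(T|\sigma_n)\le\sigma_n(T)$ and from the choice $T=\beta I$.

For the upper bound, let $\omega\in\mathcal D(\rho_n)$ and $\lambda:=g/\beta$. Rescaling a finite-rank projection $P$ so that it is admissible for $g_n(r)$ gives

$$\operatorname{Tr}\omega P\le g\max\{1,\sigma_n(P)/\beta\}\le g+\lambda\sigma_n(P).$$

Taking the supremum over $P$ below the support of $\Delta:=(\omega-\lambda\sigma_n)_+$, we get $\operatorname{Tr}\Delta\le g$. Since $\omega\le\lambda\sigma_n+\Delta$, Lemma II.1 applied to the row $(\sqrt\lambda\,\sigma_n^{1/2},\Delta^{1/2})$ gives contractions $C_1,C_2$ with

$$\omega^{1/2}=W+\Delta^{1/2}C_2,\qquad W:=\sqrt\lambda\,\sigma_n^{1/2}C_1.$$

Here $WW^*\le\lambda\sigma_n$ and $\|W\|_2\le1+\sqrt g\le2$. Hence $WW^*/\max\{\lambda,4\}\in\mathcal D(\sigma_n)$. If $h(T|\sigma_n)\le\beta$, it follows that $\|T^{1/2}W\|_2^2\le\max\{g,4\beta\}$, and so

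$$(\operatorname{Tr}\omega T)^{1/2}\le\|T^{1/2}W\|_2+\|\Delta^{1/2}\|_2\le3\max\{g,\beta\}^{1/2}.\qquad∎$$

The same variational formula settles the operator discrimination problem of [1] for all pairs. There the exponent was determined under the assumption that the sandwiched divergences can be recovered from finite-dimensional restrictions. This assumption was verified for trace-class pairs, and for compact $\sigma$ with $\rho\le\lambda\sigma$.

**Corollary IV.2.** For all non-zero bounded PSD operators $\rho,\sigma$ and all $r\in\mathbb R$,

$$\lim_{n\to\infty}-\frac1n\log\sup\{\rho_n(T):\sigma_n(T)\le e^{-nr}\}=\hat H_r^*(\rho\|\sigma).$$

*Proof.* With $M=\rho^{1/2}$ and $k=2$, the supremum equals $\sup_yG_n(-r,y)$, as one sees by taking finite-rank projections $S\nearrow I$. Since the limit in Theorem III.3 is also a supremum over $n$, the limit above exists and equals

$$\inf_y\ \max_{(p,q)\in\square}\{qr-\psi^*(p,q)-(1-p)y\}.$$

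The function in braces is upper semi-continuous on the compact set $\square$ and non-increasing in $y$, so the infimum and the maximum commute. The infimum over $y$ is $-\infty$ unless $p=1$. ∎

### C. The fidelity exponent

Let

$$f_n(\rho,\sigma):=\sup\big\{\|\tau^{1/2}\omega^{1/2}\|_1^2:\ \omega\in\mathcal D(\rho_n),\ \tau\in\mathcal D(\sigma_n)\big\}.$$

By (5), the fidelity is monotone in $\omega$ and $\tau$. So the supremum may be restricted to states when both traces are at least $1$.

**Theorem IV.3.** If $\rho\sigma\ne0$, then $\lim_n-\frac1n\log f_n(\rho,\sigma)=\mathsf F(\rho,\sigma)$.

*Proof.* Write $\omega=\rho_n^{1/2}S\rho_n^{1/2}$ and $\tau=\sigma_n^{1/2}T\sigma_n^{1/2}$. By Lemma II.1, each of $\omega^{1/2}$ and $\rho_n^{1/2}S^{1/2}$ is obtained from the other by right multiplication with a contraction, and similarly for $\tau$. Therefore

$$\|\tau^{1/2}\omega^{1/2}\|_1=\|T^{1/2}\sigma_n^{1/2}\rho_n^{1/2}S^{1/2}\|_1.$$

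So $f_n=G_n(0,0)$ with $M=\sigma^{1/2}\rho^{1/2}$ and $k=1$, and Theorem III.3 and Lemma III.2 apply. ∎

### D. The direct exponents

For $a,b\in\mathbb R$, let

$$\mathrm{Err}_n(a,b):=\min_T\big\{e^{na}h(I-T|\rho_n)+e^{nb}h(T|\sigma_n)\big\}.$$

The minimum exists, because the tests form a weak\* compact set on which the expression is lower semi-continuous.

**Theorem IV.4.** If $\rho\sigma\ne0$, then for all $a,b\in\mathbb R$,

$$\lim_{n\to\infty}\frac1n\log\mathrm{Err}_n(a,b)=\Xi(a,b):=\min_{(p,q)\in\triangle}\big\{\psi(p,q)+pa+qb+(1-p-q)\min\{a,b\}\big\}.$$

Moreover, $\mathrm{Err}_n(a,b)\le e^{n\Xi(a,b)}$ for every $n$.

*Proof.* *Upper bound.* Let $(p,q)\in\triangle$ and $\theta\in[p,1-q]$. By the minimax theorem and Lemma II.3,

$$\mathrm{Err}_n(a,b)=\sup_{\omega,\tau}\min_T\big\{e^{na}\operatorname{Tr}\omega(I-T)+e^{nb}\operatorname{Tr}\tau T\big\}\le e^{n(\theta a+(1-\theta)b)}\sup_{\omega,\tau}\operatorname{Tr}\omega^\theta\tau^{1-\theta},$$

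where $\omega\in\mathcal D(\rho_n)$ and $\tau\in\mathcal D(\sigma_n)$. Hölder's inequality gives

$$\big\|\tau^{\frac{1-\theta}2}\omega^{\frac\theta2}\big\|_2\le\big\|\tau^{\frac{1-\theta-q}2}\big\|_{\frac2{1-\theta-q}}\ \big\|\tau^{\frac q2}\omega^{\frac p2}\big\|_{\frac2{p+q}}\ \big\|\omega^{\frac{\theta-p}2}\big\|_{\frac2{\theta-p}}.$$

The outer factors are at most $1$, because $\operatorname{Tr}\omega,\operatorname{Tr}\tau\le1$. By (5), the middle factor is at most $e^{n\psi(p,q)/2}$. Thus $\operatorname{Tr}\omega^\theta\tau^{1-\theta}\le e^{n\psi(p,q)}$. Choosing $\theta=p$ if $a\ge b$, and $\theta=1-q$ otherwise, proves the upper bound.

*Lower bound.* Adding the same constant to $a$ and $b$ adds it to both $\frac1n\log\mathrm{Err}_n$ and $\Xi$. We may therefore assume that $\min\{a,b\}=0$.

For PSD operators $\omega,\tau$ of trace at most $1$ and any test $T$,

$$\|\tau^{1/2}\omega^{1/2}\|_1\le\|\tau^{1/2}(I-T)\omega^{1/2}\|_1+\|\tau^{1/2}T\omega^{1/2}\|_1\le\sqrt{\operatorname{Tr}\omega(I-T)}+\sqrt{\operatorname{Tr}\tau T}.$$

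Squaring this and using (11), we get for every $\delta\ge0$

$$f_n(e^{a+\delta}\rho,\,e^{b+\delta}\sigma)\le2e^{n\delta}\,\mathrm{Err}_n(a,b).$$

By Theorem IV.3 and the scaling rule for $\psi$,

$$\liminf_n\frac1n\log\mathrm{Err}_n(a,b)\ge\min_{(p,q)\in\square}\{\psi(p,q)+pa+qb+\delta(p+q-1)\}.$$

The function $\psi$ is convex, and it is finite at $(0,0)$, where the constraint $p+q\le1$ is strict. Hence there is a Lagrange multiplier $\delta\ge0$ for which the right-hand side equals $\min_\triangle\{\psi(p,q)+pa+qb\}=\Xi(a,b)$. ∎

The Chernoff and Hoeffding bounds follow at once.

**Corollary IV.5.** Let $\rho\sigma\ne0$. The least sum of the two worst-case errors has exponent $\mathsf C(\rho,\sigma)$. For $a,b>0$, there are tests $T_n$ with

$$h(I-T_n|\rho_n)\le e^{-na+o(n)},\qquad h(T_n|\sigma_n)\le e^{-nb+o(n)}$$

if and only if $\Xi(a,b)\le0$.

At a point with $p,q>0$, the expression minimized in $\Xi$ is non-positive exactly when

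$$(1-\alpha)D_{\alpha,z}(\rho\|\sigma)\ge\alpha a+(1-\alpha)b+(z-1)\min\{a,b\}.$$

For $z=1$ this is the condition in the usual Hoeffding bound.

In finite dimension, $z$ also has a direct meaning in terms of the test: one should compare the $z$th roots of the two operators.

**Proposition IV.6.** Let $d=\dim\mathcal H<+\infty$ and $(p,q)\in\triangle\setminus\{(0,0)\}$, and put $z:=1/(p+q)$. Both worst-case errors of the test

$$T:=\{\rho_n^{1/z}>\sigma_n^{1/z}\}$$

are at most $(n+1)^{d(d-1)/2}e^{n\psi(p,q)}$. In particular, if $(p,q)$ minimizes $\psi$ on $\triangle$, these tests attain the Chernoff exponent.

*Proof.* For $\tau\in\mathcal D(\sigma_n)$, Hölder's inequality and (5) give

$$\operatorname{Tr}\tau T=\|T\tau^{1/2}\|_2^2\le\|T\tau^{1/(2z)}\|_{2z}^2\le\|T\sigma_n^{1/z}T\|_z.$$

By Schur–Weyl duality, $X^{\otimes n}=\bigoplus_\lambda\pi_\lambda(X)\otimes I_\lambda$ for every operator $X$, where $\pi_\lambda$ acts on a space of dimension at most $N:=(n+1)^{d(d-1)/2}$. The blocks of $T$ are $T_\lambda=\{\pi_\lambda(\rho^{1/z})>\pi_\lambda(\sigma^{1/z})\}$. Put $Y:=\rho^{p/2}\sigma^q\rho^{p/2}$. Lemma II.3 with $\theta=pz$ gives

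$$\|T_\lambda\pi_\lambda(\sigma^{1/z})T_\lambda\|_z\le\operatorname{Tr}\pi_\lambda(\sigma^{1/z})T_\lambda\le\operatorname{Tr}\pi_\lambda(Y)\le N\|\pi_\lambda(Y)\|_z.$$

Summing the $z$th powers with multiplicities, we get $\|T\sigma_n^{1/z}T\|_z\le N\|Y\|_z^n=Ne^{n\psi(p,q)}$. The type I error is bounded in the same way. ∎

The limit $z\to+\infty$ gives Stein's lemma. For a state $\nu$, let $D(\nu\|\rho):=\operatorname{Tr}\nu(\log\nu-\log\rho)$.

**Corollary IV.7.** Let $\dim\mathcal H<+\infty$, and let $\rho,\sigma$ be invertible with $\operatorname{Tr}\rho>1$ and $\operatorname{Tr}\sigma\ge1$. Put

$$R:=\min\{D(\nu\|\sigma):\ \nu\text{ a state},\ D(\nu\|\rho)\le0\}.$$

Under the constraint $h(T|\sigma_n)\le e^{-nr}$ with $r>0$, the optimal worst-case type I error tends to $0$ exponentially if $r<R$, and to $1$ if $r>R$.

*Proof.* For $\alpha\in(0,1)$, the Lie–Trotter formula and the Gibbs variational principle give

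$$\lim_{z\to+\infty}D_{\alpha,z}(\rho\|\sigma)=\min_\nu\Big\{D(\nu\|\sigma)+\frac\alpha{1-\alpha}D(\nu\|\rho)\Big\}.$$

The state $\nu=\rho/\operatorname{Tr}\rho$ satisfies $D(\nu\|\rho)<0$, so by Lagrange duality the supremum of this expression over $\alpha$ is $R$. If $r<R$, then by (6) some $(p,q)\in\triangle$ has $\psi(p,q)+qr<0$. Hence $\Xi(a,r)<0$ for small $a>0$, and Theorem IV.4 gives the first assertion.

Let $r>R$. Mixing a minimizer with a little of $\rho/\operatorname{Tr}\rho$, we find a state $\nu$ and $r'\in(0,r)$ with $D(\nu\|\rho)<0$ and $D(\nu\|e^{r'}\sigma)<0$. By the asymptotic equipartition property of the smooth max-relative entropy [26], $D(\nu\|\kappa)<0$ implies that the trace distance of $\nu^{\otimes n}$ from $\mathcal D(\kappa^{\otimes n})$ tends to $0$. So, by (11), admissible tests satisfy $\operatorname{Tr}\nu^{\otimes n}T_n\le e^{n(r'-r)}+o(1)$. Consequently,

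$$h(I-T_n|\rho_n)\ge\operatorname{Tr}\nu^{\otimes n}(I-T_n)-o(1)\to1.\qquad∎$$

**Example IV.8.** On $L^2(\mathbb R)$, let $\rho=e^{-X^2}$ and $\sigma=e^{-P^2}$, where $X$ is the position operator and $P=-i\,d/dx$. Neither operator is compact. Mehler's formula

$$e^{-\theta(X^2+P^2)}=e^{-\frac12\tanh(\theta)X^2}\,e^{-\frac12\sinh(2\theta)P^2}\,e^{-\frac12\tanh(\theta)X^2}$$

and a dilation show that for $p,q>0$, the operator $\rho^{p/2}\sigma^q\rho^{p/2}$ has eigenvalues $e^{-(2j+1)\theta}$, $j\ge0$, where $\sinh^2\theta=pq$. Thus $Q_{\alpha,z}=1/(2\sinh(z\theta))$ with $\sinh\theta=\sqrt{\alpha(1-\alpha)}/z$. The best $\alpha$ is $1/2$, and

$$\mathsf C(\rho,\sigma)=\sup_{z\ge1}\frac1z\log\Big[2\sinh\Big(z\operatorname{arsinh}\frac1{2z}\Big)\Big].$$

This expression vanishes at $z=1$ and as $z\to+\infty$, and it equals $\frac14\log\frac{17}{16}$ at $z=2$. So the two hypotheses can be discriminated with exponentially small error, although the Petz-type divergences give no decay.

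### E. Generalized cutoff rates

In this subsection $\rho$ and $\sigma$ are density operators. The hypotheses given by $e^s\rho$ and $e^t\sigma$, $s,t\ge0$, describe the two i.i.d. sources under post-selection at rates $s$ and $t$. Each individual divergence can be read off from the exponents of these problems.

**Theorem IV.9.** Let $\rho,\sigma$ be density operators with $\rho\sigma\ne0$.

(i) If $1<\alpha\le z$, then $D_{\alpha,z}(\rho\|\sigma)$ is the infimum of all $r_0\in\mathbb R$ such that

$$\mathrm{sc}_r(e^s\rho\|\sigma)\ge\frac{\alpha-1}z(r-r_0)-\frac\alpha z\,s\qquad\text{for all }r,s\ge0,$$

with $\inf\emptyset=+\infty$.

(ii) If $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, then $D_{\alpha,z}(\rho\|\sigma)$ is the largest $t_0$ such that

$$\mathsf F(e^s\rho,e^t\sigma)\ge\frac{1-\alpha}z(t_0-t)-\frac\alpha z\,s\qquad\text{for all }s,t\ge0.$$

(iii) If $0<\alpha<1\le z$, then (ii) also holds with the Chernoff exponent $\mathsf C$ in place of $\mathsf F$.

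*Proof.* By Corollary III.4, the scaling rules and the bipolar theorem, for $(p,q)\in\square$,

$$\psi^*(p,q)=\sup_{r,s\in\mathbb R}\{qr-ps-\mathsf H_r^*(e^s\rho\|\sigma)\},$$

$$\psi(p,q)=\sup_{s,t\in\mathbb R}\{-ps-qt-\mathsf F(e^s\rho,e^t\sigma)\}.$$

For $s<0$ we have $\mathcal D(e^{ns}\rho_n)=e^{ns}\mathcal D(\rho_n)$. By Theorems IV.1(i) and IV.3, each expression in braces then equals its value at $s=0$ plus $(1-p)s\le0$. The same argument applies to $t<0$. For $r\le0$ the constraint in $g_n(r)$ is void, so $\mathsf H^*_r=\mathsf H^*_0$. Both suprema may therefore be restricted to non-negative parameters.

Since $\operatorname{Tr}\sigma=1$, we have $\gamma_n=g_n$ and $\mathrm{sc}_r(e^s\rho\|\sigma)=\mathsf H_r^*(e^s\rho\|\sigma)$. Now (7) and (6) give (i) and (ii). For $(p,q)\in\triangle$,

$$\mathsf F(e^s\rho,e^t\sigma)\ge\mathsf C(e^s\rho,e^t\sigma)\ge-\psi(p,q)-ps-qt,$$

so (iii) follows from (ii). ∎

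For commuting density operators, $D_{\alpha,z}$ does not depend on $z$. For invertible non-commuting ones, no pair $(\alpha,z)$ can be omitted from the formulas.

**Proposition IV.10.** Let $\rho,\sigma$ be invertible non-commuting density matrices. In each case of Theorem IV.9, every admissible pair $(\alpha,z)$ is the unique optimizer in the formula for the corresponding exponent, for a suitable choice of non-negative rates.

*Proof.* On the half-plane $w:=p+y>0$, consider the real analytic function

$$\Psi(p,y):=w\log\operatorname{Tr}\big(\rho^{p/2}\sigma^y\rho^{p/2}\big)^{1/w}.$$

We have $\psi(p,q)=\Psi(p,q)$ for $p+q>0$, and $\psi^*(p,q)=\Psi(p,-q)$ for $q<p$. By Hölder's inequality, $\Psi$ is non-increasing in both variables.

At the point corresponding to $(\alpha,z)$, choose $s:=-\partial_p\Psi\ge0$, and choose $t$, respectively $r$, equal to $-\partial_y\Psi\ge0$. By Corollary III.4, this point is an optimizer at these rates. A second optimizer would make $\Psi$ affine on a segment that is not contained in a coordinate axis. By analyticity, $\Psi$ would then be affine on the whole intersection of that line with the half-plane. We show that this is impossible.

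Suppose first that $w$ is constant on the line. Since $\Psi(w,0)=\Psi(0,w)=0$, we get $0=\Psi(2w,-w)=wD_{2,1/w}(\rho\|\sigma)$. But $D_{\alpha,z}$ with $\alpha>1$ is strictly positive on distinct states [1, Section III.B].

Otherwise, parametrize the line as $p=p_0+\kappa w$, $y=-p_0+(1-\kappa)w$, and write $\Psi=c_0+c_1w$ on it. By Rellich's theorem [27], the eigenvalues of $\rho^{p/2}\sigma^y\rho^{p/2}$ can be written as $e^{\mu_i(w)}$, with $\mu_i$ analytic near $0$. For small $w>0$,

$$\sum_i\exp\frac{\mu_i(w)-c_0}{w}=e^{c_1}.$$

This forces $\mu_i(0)\le c_0$ for every $i$. The terms with $\mu_i(0)=c_0$ extend analytically to $w=0$, and hence so does the sum of the remaining terms. That sum vanishes to infinite order as $w\searrow0$, so it is identically zero. Its terms are positive, so there are none.

Thus $\rho^{p_0/2}\sigma^{-p_0}\rho^{p_0/2}=e^{c_0}I$. As $\rho$ and $\sigma$ do not commute, $p_0=0$ and $c_0=0$. So $\Psi/w$ is constant on the line. Comparing $w=1$ with $w\searrow0$ gives

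$$\operatorname{Tr}\rho^\kappa\sigma^{1-\kappa}=\operatorname{Tr}e^{\kappa\log\rho+(1-\kappa)\log\sigma}.$$

Here $\kappa\notin\{0,1\}$, since the line is not a coordinate axis. Equality in the Golden–Thompson inequality holds only for commuting matrices [28], which is a contradiction. ∎

**Remark IV.11.** Let $\rho\ne\sigma$ be invertible density matrices, and put $C_z:=\sup_{0<\alpha<1}(1-\alpha)D_{\alpha,z}(\rho\|\sigma)$. Thus $C_1$ is their usual Chernoff exponent. Under post-selection at rate $s$ on both sides,

$$\mathsf C(e^s\rho,e^s\sigma)=\sup_{z\ge1}\frac{C_z-s}{z}.$$

For commuting states this is $(C_1-s)_+$, the bound obtained by multiplying the ordinary errors by $e^{ns}$. For non-commuting states, the strict Golden–Thompson inequality gives $C_z>C_1$ for large $z$. Such states therefore remain exponentially distinguishable at some post-selection rates above their Chernoff exponent.

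**Remark IV.12.** The range in Theorem IV.9(ii) is exactly the data processing range for $\alpha<1$ [8], and the theorem gives an operational proof of monotonicity there. Indeed, for a channel $\Phi$, the map $\Phi^{\otimes n}$ sends $\mathcal D(e^{ns}\rho^{\otimes n})$ into $\mathcal D(e^{ns}\Phi(\rho)^{\otimes n})$ and does not decrease fidelities. This inclusion can be strict, so a channel may create new opportunities for post-selection. That is why part (i) is consistent with the failure of data processing for $z>\alpha>1$.

## V. Conclusion

Reading a positive operator as an upper bound on an unknown state turns operator discrimination into a problem with ordinary error probabilities. We have shown that its exponents have single-letter expressions for bounded operators with non-orthogonal supports, with no trace or compactness assumption. The parameter $z$ enters through the Lagrange multipliers of the normalization constraint $\operatorname{Tr}\omega\le1$. For density operators this constraint is automatic, which explains why only $z=1$ and $z=\alpha$ appear in the i.i.d. error exponents.

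Two questions remain open. First, our strong converse exponent concerns the best state of the null hypothesis. Corollary IV.7 gives the threshold above which the success probability of the worst state vanishes, for invertible matrices, but we have not determined the exponent of that decay. Second, the proof of Proposition IV.6 uses Schur–Weyl duality, and we do not know whether the tests $\{\rho_n^{1/z}>\sigma_n^{1/z}\}$ remain optimal in infinite dimension.
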